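\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\sand}{D^{\min}_\alpha}

\title{Non-commuting states with classical\\ sandwiched R\'enyi divergences}
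\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galke, van Luijk and Wilming conjectured that the minimal (sandwiched) R\'enyi divergences determine a pair of density operators up to interconversion by positive trace-preserving maps. In particular, a non-commuting pair should never have the divergences of a classical pair. We show that this fails in infinite dimensions: an irreducible pair of faithful density operators and a commuting pair can have the same finite divergences at every order $\alpha\in[\frac12,\infty)$. More generally, the difference of their divergences can be any Gevrey function on $(0,\infty)$ of order less than two. On a compact interval of positive orders, the classical pair can be a sufficiently long sequence of coin tosses, or two Gaussians with equal variances and distinct means. We also locate the limits of such examples. There are none if the quantum pair is finite-dimensional, and none if the classical alphabet is finite and the interval of orders is unbounded. Finally, the complete monotonicity inequalities proposed as a test of commutativity do characterize it in finite dimensions, but not in infinite dimensions.
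\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{dichotomy} is a pair of states $(\rho,\sigma)$ with $\rho\ll\sigma$. How much of it can be read off from its R\'enyi divergences? For probability distributions, Galke, van Luijk and Wilming \cite{GLW} showed that nothing relevant is lost: the values $D_\alpha(p,q)$ on any open interval where they are finite determine $(p,q)$ up to interconversion by stochastic maps. For density operators they proposed the \emph{minimal}, or \emph{sandwiched}, R\'enyi divergence \cite{MDSFT,WWY},
\begin{equation}
\sand(\rho,\sigma)=\frac1{\alpha-1}\log\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\end{equation}
Their conjecture \cite[Sec.~3.3]{GLW} says that two dichotomies are interconvertible by positive trace-preserving maps as soon as these divergences are finite and equal on an open interval in $[\frac12,\infty)$.

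A family with this property must at least detect whether the states commute, because positive maps cannot interconvert a non-commuting dichotomy with a commuting one \cite[Sec.~2]{GLW}. Let us say that a classical dichotomy $(p,q)$ \emph{simulates} $(\rho,\sigma)$ on a set $I$ of orders if
\begin{equation}
\sand(\rho,\sigma)=D_\alpha(p,q)<\infty\qquad\forall\alpha\in I.
\end{equation}
For the Petz divergences such a pair always exists \cite{NS}. For the minimal divergences, simulation of a non-commuting pair was excluded in \cite{GLW} under three assumptions: the system is finite-dimensional, $\rho$ is pure, and the non-zero values of $dp/dq$ stay away from $0$ and $\infty$. That paper also gives numerical evidence for mixed qubit states and points out that one simulable non-commuting dichotomy would refute the conjecture.

We construct such dichotomies. They can be \emph{faithful}, meaning that neither state has a kernel, and \emph{irreducible}, meaning that only scalars commute with both states. Recall that a smooth function $\varphi$ is \emph{Gevrey of order} $\gamma\ge1$ if, for each compact subset $K$ of its domain, there is a constant $C$ with $\sup_K|\varphi^{(k)}|\le C^{k+1}k!^\gamma$ for all $k$. Order one means real analyticity, while every order $\gamma>1$ admits bump functions.

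\begin{introtheorem}[Simulation on a half-line]\label{thm:A}
Let $a>0$ and let $\varphi:(0,\infty)\to\RR$ be Gevrey of some order $\gamma<2$. There are a faithful irreducible dichotomy $(\rho,\sigma)$ on $\ell^2(\NN)$ and strictly positive probability distributions $p,q$ on $\NN$ such that
\begin{equation}
\sand(\rho,\sigma)=D_\alpha(p,q)+\varphi(\alpha)<\infty\qquad\forall\alpha\in[a,\infty).
\end{equation}
\end{introtheorem}

Take $a=\frac12$ and $\varphi=0$, and regard $p,q$ as diagonal density operators. This refutes the conjecture as stated in \cite[Sec.~3.3]{GLW}, where infinite-dimensional systems are allowed. Other choices of $\varphi$ show that every finite-dimensional dichotomy is a tensor factor of one that is simulable on $[\frac12,\infty)$ (Corollary~\ref{cor:choices}).

In Theorem~\ref{thm:A} the classical pair is produced by the construction. On a compact interval it can be prescribed, and its alphabet can be finite.

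\begin{introtheorem}[Simulation on compact intervals]\label{thm:B}
Let $0<a<b<\infty$.
\begin{enumerate}
\item[(i)] Let $p\ne q$ be strictly positive probability vectors and let $\varphi$ be as in Theorem~\ref{thm:A}. For every sufficiently large $n$ there is a faithful irreducible dichotomy on $\ell^2(\NN)$ with
\[
\sand(\rho,\sigma)=D_\alpha(p^{\otimes n},q^{\otimes n})+\varphi(\alpha)\qquad\forall\alpha\in[a,b].
\]
\item[(ii)] Let $p,q$ be mutually absolutely continuous probability measures with $D_\alpha(p,q)<\infty$ for all $\alpha\in(0,\infty)$. Suppose that the essential range of $dp/dq$ has an accumulation point in $(0,\infty)$. Then $(p,q)$ simulates a faithful irreducible dichotomy on $\ell^2(\NN)$ at all orders in $[a,b]$.
\end{enumerate}
\end{introtheorem}

For two Gaussians of equal variance, (ii) gives an irreducible dichotomy with $\sand(\rho,\sigma)=c\alpha$ on $[a,b]$, for any $c>0$. The next result shows that the quantum system in both theorems has to be infinite-dimensional, that the alphabet in Theorem~\ref{thm:A} has to be infinite when $\varphi=0$, and that Theorem~\ref{thm:B}(i) fails for $b=\infty$.

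\begin{introtheorem}[Rigidity]\label{thm:C}
A dichotomy $(\rho,\sigma)$ on a separable Hilbert space commutes in each of the following cases:
\begin{enumerate}
\item[(i)] The Hilbert space is finite-dimensional, and some classical dichotomy simulates $(\rho,\sigma)$ on a non-empty open interval in $(0,\infty)$.
\item[(ii)] A classical dichotomy on a finite alphabet simulates $(\rho,\sigma)$ at all sufficiently large integer orders.
\end{enumerate}
\end{introtheorem}

Thus finite dimension alone suffices for the no-go result of \cite{GLW}. We do not address the conjecture for two non-commuting finite-dimensional dichotomies.

When the max-divergence $D_\infty(\rho,\sigma)=\log\inf\{\lambda:\rho\le\lambda\sigma\}$ is finite, simulation at all positive orders amounts to the inequalities
\begin{equation}\label{eq:CM}
(-1)^n\frac{d^n}{d\alpha^n}\,e^{(\alpha-1)(\sand(\rho,\sigma)-D_\infty(\rho,\sigma))}\ge0\qquad\forall\alpha>0,\ n\ge0.
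\end{equation}
They were proposed in \cite[Sec.~3.4]{GLW} as a test of commutativity. Theorem~\ref{thm:A} controls neither $D_\infty$ nor the orders below $a$, so this test needs a separate example.

\begin{introtheorem}[Complete monotonicity]\label{thm:D}
In finite dimensions, \eqref{eq:CM} holds if and only if $[\rho,\sigma]=0$. On the other hand, there is a non-commuting dichotomy with $D_\infty<\infty$ that satisfies \eqref{eq:CM} and is simulable on all of $(0,\infty)$. It is the tensor product of a qubit dichotomy and a classical dichotomy on a countable alphabet.
\end{introtheorem}

Since \cite{GLW}, van Luijk and Wilming \cite{LW} have described interconversion by positive maps in finite dimensions through Jordan algebras. Roy \cite{Roy} has shown that the collection of all additive monotone quantum R\'enyi divergences determines a faithful finite-dimensional dichotomy up to interconversion by channels. These results do not decide what the minimal family alone detects, and we know of no earlier simulable non-commuting dichotomy.

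Our construction starts from qubits with a pure first state. For these, $e^{(\alpha-1)\sand}$ has branch points that can be placed close to any positive order. Positive mixtures of such functions produce rapid oscillations of arbitrary phase on top of a slowly varying background. In a norm that weights high frequencies strongly enough, the background is negligible. Classical dichotomies supply the remaining low frequencies, and a separation argument shows that the attainable functions fill an open set. The cancellation of singularities in an infinite sum goes back to Wolff \cite{Wolff}, and its treatment by duality to Brown, Shields and Zeller \cite{BSZ}. The additional difficulty here is that all coefficients must be positive.

\textbf{Application to thermodynamics:} A faithful state $\sigma$ is the Gibbs state of the Hamiltonian $-\log\sigma$ at unit temperature, and the numbers $\sand(\rho,\sigma)$ are then the generalized free energies of $\rho$. In our examples the Hamiltonian is non-degenerate and $\rho$ has coherence between every two energy levels. By Theorem~\ref{thm:A}, its free energies at all finite orders $\alpha\ge\frac12$ can nevertheless equal those of an incoherent state of another system.

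\paragraph{Structure of the paper:} Section~\ref{sec:cone} contains the main technical result, Theorem~\ref{thm:interior}. Theorems~\ref{thm:B} and~\ref{thm:A} are deduced from it in Sections~\ref{sec:compact} and~\ref{sec:halfline}. Sections~\ref{sec:rigid} and~\ref{sec:CM} prove Theorems~\ref{thm:C} and~\ref{thm:D} and do not use Theorem~\ref{thm:interior}.

\section{Structure of the cone of R\'enyi curves}\label{sec:cone}

It is convenient to drop normalization. Let $\rho\ll\sigma$ be positive trace-class operators, restricted to the support of $\sigma$. For $\alpha>0$ put $s=1/\alpha$, and let $Z_\alpha$ be the matrix with entries $\sigma_i^{(s-1)/2}\rho_{ij}\sigma_j^{(s-1)/2}$ in an eigenbasis of $\sigma$. The \emph{curve} of $(\rho,\sigma)$ is
\begin{equation}
Q_{\rho,\sigma}(\alpha)=\tr Z_\alpha^\alpha\quad(\alpha>0),\qquad Q_{\rho,\sigma}(0):=\tr\sigma,
\end{equation}
with $Q_{\rho,\sigma}(\alpha)=\infty$ if $Z_\alpha$ is not a bounded operator. For states, $\sand=(\alpha-1)^{-1}\log Q_{\rho,\sigma}(\alpha)$ is the usual definition (see \cite{Mos} for infinite dimensions), and order one is understood as a limit. The values at $0$ and $1$ record $\tr\sigma$ and $\tr\rho$. Curves add under direct sums, multiply under tensor products, and satisfy
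\begin{equation}\label{eq:scaling}
Q_{\lambda\rho,\mu\sigma}(\alpha)=\lambda^\alpha\mu^{1-\alpha}Q_{\rho,\sigma}(\alpha)\qquad(\lambda,\mu>0).
\end{equation}

Let $\Q$ be the set of curves of pairs of positive definite matrices, of all finite sizes. Diagonal pairs give the subset $\PP$ of finite sums $\sum_jq_jr_j^\alpha$ with $q_j,r_j>0$. Both sets are closed under sums, products and positive multiples.

We now choose a norm on curves. Fix
\[
0<a<1<b,\qquad 1<\gamma<2,\qquad \tfrac12<\theta<\tfrac1\gamma,
\]
and write
\[
x=x(\alpha)=a/\alpha,\qquad S(\alpha)=\sin\pi\alpha,\qquad w_n=e^{|n|^\theta}.
\]
Since $w_{n+m}\le w_nw_m$, the $2\pi$-periodic functions $U$ with $\sum_{n\in\mathbb Z}|\hat U(n)|w_n<\infty$ form a Banach algebra, known as a Beurling algebra. Let $\A_b$ be the Banach algebra of the functions $\alpha\mapsto U(x(\alpha))$ on $[a,b]$, with the quotient norm. Let $\Y_b$ consist of the functions
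\[
f=Su+\ell,\qquad u\in\A_b,\quad \ell\text{ a polynomial of degree}<\lfloor b\rfloor .
\]
The values of $f$ at $1,\dots,\lfloor b\rfloor$ determine $\ell$, so this decomposition is unique. Hence $\Y_b$ is a Banach space with norm $\|u\|_{\A_b}+\|\ell\|$, where $\|\ell\|$ is the sum of the moduli of the coefficients. Finally, let $\X_b$ be the space of real functions on $\{0\}\cup[a,b]$ whose restriction to $[a,b]$ lies in $\Y_b$, with norm
\[
\|f\|_b=|f(0)|+\|f\|_{\Y_b}.
\]
Point evaluations are continuous on all three spaces, and taking real parts does not increase norms. Lemma~\ref{lem:space} below shows that $\Q\subset\X_b$. We write $\overline\Q_b$ for its closure and $\OO_b$ for the interior of $\overline\Q_b$.

\begin{theorem}\label{thm:interior}
Let $r>0$, $r\ne1$. Then $\sum_{j=0}^Nr^{j\alpha}\in\OO_b$ for some $N\ge1$.
\end{theorem}

The proof needs three lemmas. We use the following standard facts \cite[Ch.~1]{Rodino}. Gevrey functions of order $\gamma>1$ form an algebra that contains cutoff functions and is stable under differentiation and analytic changes of variable. Those of compact support have Fourier transforms of size $O(\exp(-c|\xi|^{1/\gamma}))$ for some $c>0$.

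\begin{lemma}\label{lem:space}
\begin{enumerate}
\item[(i)] Every Gevrey function of order $\gamma$ defined near $[a,b]$ belongs to $\Y_b$, and $\Y_b$ embeds continuously into $\A_b$.
\item[(ii)] If $\Omega$ is an open complex neighborhood of $[a,b]$, then $\|f\|_{\Y_b}\le C_\Omega\sup_\Omega|f|$ for all holomorphic $f$ on $\Omega$.
\item[(iii)] $\X_b$ is an algebra, and $\|fg\|_b\le C\|f\|_b\|g\|_b$.
\item[(iv)] For $r>0$, $r\ne1$, the real polynomials in $r^\alpha$ are dense in $\X_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Pass to the variable $x\in[a/b,1]$, multiply by a cutoff function and extend periodically. As $\theta<1/\gamma$, this shows that Gevrey functions lie in $\A_b$. In particular $S$ and the polynomials do, which gives the embedding. Given $f$, let $\ell$ interpolate $f$ at $1,\dots,\lfloor b\rfloor$. If $g(j)=0$, then $g(\alpha)/(\alpha-j)=\int_0^1g'(j+t(\alpha-j))\,dt$, so division at a zero preserves the Gevrey class. The zeros of $S$ are simple, and therefore $(f-\ell)/S$ is Gevrey near $[a,b]$.

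(ii) follows from (i) and the closed graph theorem.

(iii) Use (i) and $(Su+\ell)(S\tilde u+\tilde\ell)=S(Su\tilde u+u\tilde\ell+\tilde u\ell)+\ell\tilde\ell$.

(iv) Truncating Fourier series, it suffices to approximate those $f\in\X_b$ whose restriction to $[a,b]$ extends holomorphically to $\Re\alpha>0$. Let $K$ be the disjoint union of a small closed disc around $0$ and a thin closed rectangle around $[a,b]$, chosen so that $\alpha\mapsto r^\alpha$ is injective near $K$. Extend $f$ by the constant $f(0)$ near the disc. The image of $K$ consists of two disjoint closed Jordan domains, so its complement is connected. By Runge's theorem, $f$ is a uniform limit on $K$ of polynomials in $r^\alpha$. Now apply (ii) and take real parts.
\end{proof}

By the holomorphic functional calculus, the curve of a positive definite pair is holomorphic near $[a,b]$. The neighborhood can be chosen locally uniformly in the pair, and the extension depends continuously on the pair. By (ii), the map $(\rho,\sigma)\mapsto Q_{\rho,\sigma}\in\X_b$ is therefore continuous in each finite dimension.

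\begin{lemma}\label{lem:qubit}
For $h>0$ and $y\in\RR$, the function equal to $(1+e^{y-h/\alpha})^\alpha$ on $[a,b]$ and to $1+e^{-h}$ at $0$ lies in $\overline\Q_b$. It depends continuously on $y$.
\end{lemma}

\begin{proof}
Let $\sigma=\diag(1,e^{-h})$, $\psi=(1,e^{(y-h)/2})$ and $\rho_\delta=|\psi\rangle\langle\psi|+\delta\sigma$. The matrix $Z_\alpha$ of $(\rho_\delta,\sigma)$ has trace $f+\delta(1+e^{-h/\alpha})$, where $f=1+e^{y-h/\alpha}$. Its determinant is $c_\delta e^{-h/\alpha}$, where $0<c_\delta\to0$ as $\delta\to0$. Choose a bounded complex neighborhood of $[a,b]$ on whose closure $\Re f>0$ and $\Re\alpha>0$. For small $\delta$, the larger eigenvalue $\lambda_+$ extends holomorphically to it, and $\lambda_+\to f$ uniformly. Hence
\[
Q_{\rho_\delta,\sigma}=\lambda_+^\alpha+c_\delta^\alpha e^{-h}\lambda_+^{-\alpha}\longrightarrow f^\alpha
\]
uniformly there. Both assertions follow from Lemma~\ref{lem:space}(ii).
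\end{proof}

For $n\ge0$ and $|\zeta|=1$, define $e_{n,\zeta}\in\X_b$ by $e_{n,\zeta}(0)=0$ and
\[
e_{n,\zeta}=w_n^{-1}S\,\Re(\zeta e^{inx})\quad\text{on }[a,b].
\]
The next lemma is where non-commutativity enters.

\begin{lemma}\label{lem:osc}
There is an $n_0$ such that $\operatorname{dist}(e_{n,\zeta},\overline\Q_b)\le\frac12$ for all $n\ge n_0$ and $|\zeta|=1$.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt n$. Fix a bounded complex neighborhood $\Omega$ of $[a,b]$ on whose closure $0<\Re x<2$. Throughout, $n$ is large and constants do not depend on $n$ or $\zeta$. For $v\in[0,2]$, let $K_v\in\overline\Q_b$ be the function of Lemma~\ref{lem:qubit} with $y=\eta v$ and $h=\eta a$. Thus $K_v=(1+e^{\eta(v-x)})^\alpha$ on $[a,b]$. On this interval set
\begin{align*}
F_0&=\eta\int_0^2K_v\,dv=\int_{-\eta x}^{\eta(2-x)}(1+e^u)^\alpha\,du,\\
F&=\eta\int_0^2e^{inv}K_v\,dv=e^{inx}\int_{-\eta x}^{\eta(2-x)}(1+e^u)^\alpha e^{i\eta u}\,du .
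\end{align*}

\emph{The background.} Split the integral for $F_0$ at $u=\pm1$, and write the integrand as $e^{\alpha u}(1+e^{-u})^\alpha$ on the right piece. For $\alpha\in\Omega$, the outer pieces can be taken along straight segments of length $O(\eta)$ in $\Re u\le-1$ and $\Re u\ge1$. Hence $F_0$ extends holomorphically to $\Omega$, with $|F_0|\le e^{C\eta}$.

\emph{The oscillation.} Let $U,V>0$. For complex $\alpha,z$ with $0<\Re z<-\Re\alpha$, Euler's beta integral and the binomial expansions of its two tails give
\begin{multline*}
\int_{-U}^{V}(1+e^u)^\alpha e^{zu}du=\frac{\Gamma(z)\Gamma(-\alpha-z)}{\Gamma(-\alpha)}\\
-\sum_{k\ge0}\binom\alpha k\frac{e^{-(k+z)U}}{k+z}+\sum_{k\ge0}\binom\alpha k\frac{e^{(\alpha-k+z)V}}{\alpha-k+z}.
\end{multline*}
By analytic continuation in $(\alpha,z)$, this holds whenever neither $z$ nor $\alpha+z$ is an integer. Taking $\alpha\in[a,b]$, $z=i\eta$, $U=\eta x$ and $V=\eta(2-x)$, we obtain
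\begin{equation}\label{eq:F}
F=e^{inx}\,\frac{\Gamma(i\eta)\Gamma(-\alpha-i\eta)}{\Gamma(-\alpha)}+E,
\end{equation}
where
\[
E=-\sum_{k\ge0}\binom\alpha k\frac{e^{-k\eta x}}{k+i\eta}+e^{2in}\sum_{k\ge0}\binom\alpha k\frac{e^{(\alpha-k)\eta(2-x)}}{\alpha-k+i\eta}.
\]
On $\Omega$ all denominators have modulus at least one, and $\sum_k|\binom\alpha k|t^k\le(1-t)^{-|\alpha|}$ for $0\le t<1$. So $E$ is also holomorphic on $\Omega$, with $|E|\le e^{C\eta}$.

Put $c_\eta=|\Gamma(i\eta)|^2=\pi/(\eta\sinh\pi\eta)$. Stirling's formula gives
\[
\frac{\Gamma(-\alpha-i\eta)}{\Gamma(-i\eta)}=\eta^{-\alpha}e^{i\pi\alpha/2}\big(1+R_\eta(\alpha)\big),\qquad\sup_\Omega|R_\eta|=O(1/\eta),
\]
with $R_\eta$ holomorphic. By the reflection formula, \eqref{eq:F} becomes
\begin{equation}\label{eq:F2}
F=c_\eta\eta^{-\alpha}S\,e^{inx}M(1+R_\eta)+E,\qquad M(\alpha)=-\tfrac1\pi\Gamma(1+\alpha)e^{i\pi\alpha/2}.
\end{equation}

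\emph{A positive mixture.} The function $M$ has no zeros and does not depend on $n$. Lemma~\ref{lem:space}, applied to the real and imaginary parts of $1/M$, yields a finite sum $\Pi=\sum_jz_jr_j^\alpha$ with $z_j\in\mathbb C$, $r_j>0$ and $\|\Pi M-1\|_{\A_b}\le\frac14$. Define
\[
g=\frac{\eta}{c_\eta w_n}\sum_j(\eta r_j)^\alpha\int_0^2\big(|z_j|+\Re(\zeta z_je^{inv})\big)K_v\,dv .
\]
The weights are non-negative and $(\eta r_j)^\alpha\in\PP$, so $g\in\overline\Q_b$. By \eqref{eq:F2}, on $[a,b]$ we have
\[
g=\frac S{w_n}\Re\big(\zeta e^{inx}\,\Pi M(1+R_\eta)\big)+\frac{\eta^\alpha}{c_\eta w_n}\Re\Big(\zeta\Pi E+F_0\sum_j|z_j|r_j^\alpha\Big).
\]
Since $\|e^{inx}\|_{\A_b}\le w_n$, the first term differs from $e_{n,\zeta}$ by at most $\frac14+O(1/\eta)$ in $\Y_b$. By Lemma~\ref{lem:space}(ii), the second has norm at most $e^{C\eta}/w_n$. The same bound holds for $g(0)$, because $K_v(0)\le2$. Finally, $e^{C\eta}/w_n=\exp(C\eta-\eta^{2\theta})\to0$, since $\theta>\frac12$.
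\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
Let $\mathcal K\subset\X_b$ consist of the $e_{n,\zeta}$ with $n<n_0$, together with the elements of the unit ball whose component $u$ vanishes. This set is compact. By the definition of the norm, the unit ball of $\X_b$ lies in the closed convex hull of $\mathcal K$ and the $e_{n,\zeta}$ with $n\ge n_0$. By Lemma~\ref{lem:space}(iv) and compactness, there are $N\ge1$ and $C>0$ such that every element of $\mathcal K$ is within $\frac12$ of a sum $\sum_{j=0}^Nc_jr^{j\alpha}$ with $|c_j|\le C$. Put $P_N=\sum_{j=0}^Nr^{j\alpha}$.

Let $\Lambda$ be a linear functional of norm one on $\X_b$ that is non-negative on $\Q$. Lemma~\ref{lem:osc}, applied to $\zeta$ and $-\zeta$, gives $|\Lambda(e_{n,\zeta})|\le\frac12$ for $n\ge n_0$. The norm of $\Lambda$ must therefore be attained on $\mathcal K$. As $\Lambda(r^{j\alpha})\ge0$ for every $j$,
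\[
1\le\sup_{\mathcal K}\Lambda\le\tfrac12+C\Lambda(P_N).
\]
Hence $\Lambda(P_N+f)\ge0$ whenever $\|f\|_b\le1/(2C)$. This holds for every such $\Lambda$, so the Hahn--Banach theorem places $P_N+f$ in the closed convex cone $\overline\Q_b$.
\end{proof}

\begin{corollary}\label{cor:powers}
Let $P$ be the curve of two strictly positive probability vectors $p\ne q$, and let $\psi\in\X_b$. Then $e^\psi P^n\in\OO_b$ for all sufficiently large $n$.
\end{corollary}

\begin{proof}
The cone $\overline\Q_b$ is closed under sums and products. So $\OO_b$ is preserved by adding elements of $\overline\Q_b$, and by multiplying with elements of $\overline\Q_b$ that are invertible in $\X_b$. All elements of $\PP$ are invertible, by Lemma~\ref{lem:space}(i).

Let $r_1\ne r_2$ be two likelihood ratios $p_j/q_j$, and apply Theorem~\ref{thm:interior} with $r=r_2/r_1$. For small $c>0$ we have $P^N-cr_1^{N\alpha}\sum_{j=0}^Nr^{j\alpha}\in\PP$, so $P^N\in\OO_b$. Since $e^{\psi/l}\to1$ in $\X_b$, we can fix $l\ge1$ with $e^{\psi/l}P^N\in\OO_b$. This element is invertible, so its $l$th power $e^\psi P^{Nl}$ lies in $\OO_b$. Now multiply by $P^{n-Nl}$.
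\end{proof}

\section{Dichotomies: Classical simulation and its limits}

In the proofs of Theorems~\ref{thm:A} and~\ref{thm:B} we may decrease $a$ and increase $b$ and $\gamma$, so the conventions of Section~\ref{sec:cone} apply. We put
\[
G(\alpha)=e^{(\alpha-1)\varphi(\alpha)}\quad(\alpha>0),\qquad G(0)=1.
\]
For every $b>1$, this is the exponential of an element of $\X_b$.

\subsection{Compact intervals}\label{sec:compact}

To pass from curves to irreducible operators, we enlarge a pair of matrices step by step. Call a positive definite pair \emph{generic} if $\sigma$ is diagonal with distinct entries and $\rho$ has no zero entry. We start from the empty pair $(\rho_0,\sigma_0)$, with curve $0$, and write $Q_k$ for the curve of $(\rho_k,\sigma_k)$.

\begin{lemma}\label{lem:nested}
\begin{enumerate}
\item[(i)] Let $(\rho_k,\sigma_k)$ be generic or empty, and let $g\in\Q$, $b>1$ and $\delta>0$. Then $(\rho_k,\sigma_k)$ is the upper left corner of a larger generic pair with
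\[
\|Q_{k+1}-Q_k-g\|_b<\delta,\qquad\rho_{k+1}\ge(1-2^{-k-1})(\rho_k\oplus\tau_k)
\]
for some positive definite matrix $\tau_k$.
\item[(ii)] Consider an infinite sequence of such extensions for which $Q_k(0)$ and $Q_k(1)$ are bounded. Its members are the corners of a faithful irreducible pair $(\rho,\sigma)$ of positive trace-class operators on $\ell^2(\NN)$. Moreover, $Q_{\rho,\sigma}(\alpha)=\lim_kQ_k(\alpha)$ whenever the sequence $Q_k(\alpha)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $g$ as the curve of $(\tau_k,\omega_k)$ with $\omega_k$ diagonal. The pair $(\rho_k\oplus\tau_k,\sigma_k\oplus\omega_k)$ has curve $Q_k+g$. An arbitrarily small change of the entries outside the corner makes it generic, and both inequalities hold by continuity.

(ii) The corners are positive and have bounded traces, so they define positive trace-class operators. Clearly $\sigma$ is faithful. So is $\rho$, because $\rho\ge c\bigoplus_k\tau_k$ with $c=\prod_{k\ge0}(1-2^{-k-1})>0$. An operator commuting with $\sigma$ is diagonal, and a diagonal operator commuting with $\rho$ is scalar.

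The last assertion is clear for $\alpha=0$. For $\alpha>0$, the corners of $Z_\alpha$ have norm at most $Q_k(\alpha)^{1/\alpha}$, so $Z_\alpha$ is a bounded positive operator. By the max-min principle, the $j$th largest eigenvalue of its corners increases to its $j$th singular value. Monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We first show that every $f\in\OO_b$ agrees on $\{0\}\cup[a,b]$ with the curve of a faithful irreducible pair. Suppose that $f-Q_k\in\OO_b$, as is true for $k=0$. Then $\frac12(f-Q_k)$ lies in the open set $\OO_b$ and is a limit of elements of $\Q$. It is non-zero, since $\overline\Q_b$ contains only non-negative functions. Lemma~\ref{lem:nested}(i) therefore gives an extension with
\[
f-Q_{k+1}\in\OO_b,\qquad\|f-Q_{k+1}\|_b\le\tfrac23\|f-Q_k\|_b .
\]
Lemma~\ref{lem:nested}(ii) now provides the pair. If $f(0)=f(1)=1$, it consists of states.

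For (i), take $f=GP^n$ and use Corollary~\ref{cor:powers}.

For (ii), let $\mu$ be the law of $dp/dq$ under $q$. It is a probability measure on $(0,\infty)$ with mean one and finite moments. By Lemma~\ref{lem:space}(ii), $\|r^\alpha\|_b\le C(1+r^{b+1})$. So $f=\int r^\alpha\,d\mu(r)$ converges as a Bochner integral in $\X_b$ and lies in $\overline\Q_b$.

Suppose that $f\notin\OO_b$. Since $\OO_b$ is non-empty, there is a continuous linear functional $\Lambda\ne0$ that is non-negative on $\Q$ and vanishes at $f$. Then $\Lambda(r^\alpha)=0$ for every $r$ in the support of $\mu$. By Lemma~\ref{lem:space}(iii), $t\mapsto\Lambda(e^{t\alpha})$ is given by an everywhere convergent power series. Its zeros accumulate, so it vanishes identically. Lemma~\ref{lem:space}(iv) then gives $\Lambda=0$, a contradiction.
\end{proof}

\subsection{The half-line}\label{sec:halfline}

We now let $b$ grow, keeping $a,\gamma,\theta$ fixed. The constants of Section~\ref{sec:cone} deteriorate with $b$. To compensate, we correct errors at large orders using blocks with very large likelihood ratios, whose contribution at lower orders is as small as we wish.

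\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Corollary~\ref{cor:powers}, for each $b$ there is a $P\in\PP$ such that $\overline\Q_b$ contains a ball around $GP$. Rescaling this ball gives a constant $C_b$ with the following property:
\begin{itemize}
\item[$(*)$] For all $f\in\X_b$ and $\delta>0$ there are $c\in\PP$ and $g\in\Q$ such that $\|f+Gc-g\|_b<\delta$, and $c\le C_b\|f\|_b+\delta$ pointwise on $\{0\}\cup[a,b]$.
\end{itemize}
For each $k\ge1$, fix a real Gevrey function $\chi_k$ of order $\gamma$ that equals $1$ on $[0,k+1]$ and $0$ on $[k+\frac32,\infty)$. We need two facts about it. First,
\begin{equation}\label{eq:cut}
\|\chi_kf\|_{k+3}\le L_k\|f\|_{k+2}\qquad(f\in\X_{k+3})
\end{equation}
for some constant $L_k$. Indeed, a representation $f=S\,U(x)+\ell$ on $[a,k+2]$ with real periodic $U$ defines a function on $[a,k+3]$, whose norm is controlled by those of $U$ and $\ell$. Its product with $\chi_k$ is $\chi_kf$. Second,
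\begin{equation}\label{eq:tilt}
\big\|e^{-t(\alpha-k)}(1-\chi_k)\big\|_{k+3}\longrightarrow0\qquad(t\to\infty).
\end{equation}
To see this, let $H$ be bounded and holomorphic on $\Re\alpha>k+\frac12$. Then $H(1-\chi_k)$, extended by zero, is Gevrey. By the closed graph theorem its norm in $\Y_{k+3}$ is at most $C\sup|H|$. For $H=e^{-t(\alpha-k)}$, this supremum is $e^{-t/2}$.

Choose $0<\delta_k\le2^{-k}$ with $C_{k+3}L_k\delta_k\le2^{-k-2}$. We construct extensions as in Lemma~\ref{lem:nested}, and classical curves $P_k\in\PP$, such that for all $k\ge1$
\begin{equation}\label{eq:induction}
\|GP_k-Q_k\|_{k+2}<\delta_k,\qquad P_{k+1}-P_k\in\PP,\qquad P_{k+1}-P_k\le2^{-k}\ \text{ on }\{0\}\cup[a,k].
\end{equation}
To obtain $P_1$ and $Q_1$, use $(*)$ with $f=0$ and $b=3$, followed by Lemma~\ref{lem:nested}(i).

Suppose that $P_k$ and $Q_k$ are given. The error $f_k=GP_k-Q_k$ belongs to every $\X_b$. Write it as
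\[
f_k=\chi_kf_k+e^{t(\alpha-k)}h,\qquad h=e^{-t(\alpha-k)}(1-\chi_k)f_k .
\]
By \eqref{eq:cut} we have $C_{k+3}\|\chi_kf_k\|_{k+3}\le2^{-k-2}$. By \eqref{eq:tilt} we can fix $t>0$ so that $h$ obeys the same bound. Apply $(*)$ with $b=k+3$ to $\chi_kf_k$ and to $h$, obtaining $(c',g')$ and $(c'',g'')$. Put
\[
c=c'+e^{t(\alpha-k)}c''\in\PP,\qquad g=g'+e^{t(\alpha-k)}g''\in\Q .
\]
Multiplication by $e^{t(\alpha-k)}$ is bounded on $\X_{k+3}$, and this factor is at most one for $\alpha\le k$. So if $\delta$ in $(*)$ is small enough, depending on $t$, then
\[
\|f_k+Gc-g\|_{k+3}<\delta_{k+1},\qquad c\le2^{-k}\ \text{ on }\{0\}\cup[a,k].
\]
Set $P_{k+1}=P_k+c$ and apply Lemma~\ref{lem:nested}(i) to $g$, with $b=k+3$ and a sufficiently small error. This completes the induction.

By \eqref{eq:induction}, $P_k$ increases to a series $P(\alpha)=\sum_{j\in\NN}q_jr_j^\alpha$ with $q_j,r_j>0$, which is finite on $\{0\}\cup[a,\infty)$. Also $Q_k\to GP$ pointwise on this set. Lemma~\ref{lem:nested}(ii) gives a faithful irreducible pair with $Q_{\rho,\sigma}=GP$ there. Put $p_j=q_jr_j$. Since $G(0)=G(1)=1$, we have $\tr\sigma=\sum_jq_j$ and $\tr\rho=\sum_jp_j$. By \eqref{eq:scaling}, normalizing both pairs multiplies their curves by the same function. Taking logarithms proves the theorem.
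\end{proof}

\begin{corollary}\label{cor:choices}
\begin{enumerate}
\item[(i)] For every finite-dimensional dichotomy $(\tau,\omega)$ there is a dichotomy $(\rho,\sigma)$ such that $(\tau\otimes\rho,\omega\otimes\sigma)$ is simulated on $[\frac12,\infty)$ by two distributions on $\NN$.
\item[(ii)] For every closed set $I\subset[\frac12,\infty)$ there are an irreducible dichotomy and a commuting dichotomy on $\ell^2(\NN)$ whose minimal divergences are finite on $[\frac12,\infty)$ and agree there exactly on $I$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\varphi(\alpha)=-\sand(\tau,\omega)$. This is real analytic on $(0,\infty)$, because $Q_{\tau,\omega}(\alpha)=\tr(\tau^{1/2}\omega^{s-1}\tau^{1/2})^\alpha$ and the matrix in brackets is positive definite on the support of $\tau$.

For (ii), write $(0,\infty)\setminus I$ as a countable union of sets $\{\varphi_j>0\}$, where each $\varphi_j\ge0$ is a bump function of Gevrey order $\frac54$. Rescale so that $|\varphi_j^{(k)}|\le2^{-j}k!^{3/2}$ for all $k$, and take $\varphi=\sum_j\varphi_j$.
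\end{proof}

\subsection{Finite systems: Rigidity}\label{sec:rigid}

The two parts of Theorem~\ref{thm:C} come from the two ends of the range of orders. For a finite-dimensional pair we let $\alpha\to0$. The triangular factorization used below is related to the analysis of the limit $z\to0$ of the $\alpha$-$z$ divergences by Audenaert and Datta \cite{AD}. What matters here is that the error is exponentially small.

\begin{proof}[Proof of Theorem~\ref{thm:C}(i)]
By assumption, the curve $Q$ of $(\rho,\sigma)$ equals $\int r^\alpha d\mu(r)$ on some interval $(\alpha_0,\alpha_1)$, where $\mu$ is a finite positive measure on $(0,\infty)$. As in the previous proof, $Q$ is real analytic on $(0,\infty)$. The integral is analytic on $(0,\alpha_1)$, so the equality holds on that interval.

Order the distinct eigenvalues of $\sigma$ as $v_1>v_2>\cdots>0$, and use its eigenspaces as blocks. Successive Schur complements give
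\[
X:=\sigma^{-1/2}\rho\,\sigma^{-1/2}=L\Delta L^*,
\]
where $\Delta=\bigoplus_i\Delta_i\ge0$ and $L$ is lower block triangular with identities on the diagonal. Then $Z_\alpha=L_s\,\sigma^s\Delta\,L_s^*$, where $L_s=\sigma^{s/2}L\sigma^{-s/2}$ has blocks $(v_i/v_k)^{s/2}L_{ik}$. Hence $L_s=\mathbf1+O(e^{-cs})$ for some $c>0$. The ordered eigenvalues of $Z_\alpha$ and $\sigma^s\Delta$ thus agree up to factors $1+O(e^{-cs})$, and
\begin{equation}\label{eq:flat}
Q(\alpha)=\tr\sigma\Delta^\alpha+O(e^{-c/\alpha})\qquad(\alpha\downarrow0).
\end{equation}

Write $\tr\sigma\Delta^\alpha=\int r^\alpha d\nu(r)$, where $\nu$ is supported on the non-zero eigenvalues $r_1,\dots,r_J$ of $\Delta$. For small $\delta>0$, consider the non-negative function
\[
r\longmapsto r^\delta\prod_{j=1}^J(r^\delta-r_j^\delta)^2 .
\]
It is a linear combination of $r^\delta,\dots,r^{(2J+1)\delta}$ with bounded coefficients, and its $\nu$-integral vanishes. By \eqref{eq:flat}, its $\mu$-integral is $O(e^{-c'/\delta})$ with $c'>0$. Dividing by $\delta^{2J}$ and using Fatou's lemma gives
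\[
\int\prod_{j=1}^J(\log r-\log r_j)^2\,d\mu(r)=0 .
\]
So $\mu$ has finite support. Then $\int r^\alpha d(\mu-\nu)$ is entire in $\alpha$, and by \eqref{eq:flat} it vanishes to infinite order at $0$. Therefore $Q(\alpha)=\tr\sigma\Delta^\alpha$ for small $\alpha$, and by analyticity for all $\alpha>0$. At $\alpha=1$ this reads
\[
0=\tr\sigma X-\tr\sigma\Delta=\sum_{i>k}v_i\tr L_{ik}\Delta_kL_{ik}^* .
\]
Hence $L_{ik}\Delta_k=0$ for $i>k$. So $X=\Delta$ commutes with $\sigma$, and so does $\rho$.
\end{proof}

For a finite alphabet we let $\alpha\to\infty$ and split off one likelihood ratio at a time. We use the Araki--Lieb--Thirring inequality \cite{Araki}: for positive operators $A,B$ and numbers $t\ge1$, $m>0$,
\[
\tr(B^{1/2}AB^{1/2})^{tm}\le\tr(B^{t/2}A^tB^{t/2})^m .
\]

\begin{proof}[Proof of Theorem~\ref{thm:C}(ii)]
We allow unnormalized pairs with $\sigma$ faithful and $\tr\sigma\le1$. Suppose that $Q(m)=\sum_{j=1}^Nq_jr_j^m$ for all large integers $m$, with $q_j>0$ and $r_1>\dots>r_N>0$. We use induction on $N$. If $N=0$, then $\rho=0$. Otherwise, rescale $\rho$ so that $r_1=1$.

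We have $\|Z_m\|\le Q(m)^{1/m}\to1$, and the entries of $Z_m$ converge to those of $X=\sigma^{-1/2}\rho\,\sigma^{-1/2}$. So $0\le X\le\mathbf1$ and $Z_m=\sigma^{1/2m}X\sigma^{1/2m}$. Let $E$ be the projection onto $\ker(\mathbf1-X)$, and put
\[
F(m)=\tr(\sigma^{1/2m}E\sigma^{1/2m})^m=\tr(E\sigma^{1/m}E)^m .
\]
Since $E\le X$, we have $F(m)\le Q(m)$. For $l\ge m$, the Araki--Lieb--Thirring inequality gives $Q(l)\le\tr(\sigma^{1/2m}X^{l/m}\sigma^{1/2m})^m$. As $l\to\infty$, the contractions $X^{l/m}$ converge strongly to $E$. Because $\sigma^{1/2m}$ lies in the Schatten class of exponent $2m$, the right side converges to $F(m)$. Thus, for some $c>0$,
\begin{equation}\label{eq:squeeze}
q_1\le F(m)\le q_1+O(e^{-cm}).
\end{equation}

We claim that $E$ commutes with $\sigma$. Consider the contractions $T=\sigma^{1/2m}$, $B=ETE$ and $V=(\mathbf1-E)TE$, so that $ET^2E=B^2+V^*V$. Convexity of $t\mapsto\tr(B^2+tV^*V)^m$ on $[0,1]$ gives
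\[
F(m)-F(2m)\ge m\tr(B^{2m-2}V^*V)\ge\|VB^{m-1}\|^2 .
\]
By \eqref{eq:squeeze}, there is a $\lambda\in(0,1)$ with $\|VB^{m-1}\|\le\lambda^{3(m-1)}$ for all large $m$. For a unit vector $\xi$ and $1\le k\le m-1$, H\"older's inequality for the spectral measure of $B$ yields
\[
\|B^kV^*\xi\|\le\|B^{m-1}V^*\xi\|^{k/(m-1)}\le\lambda^{3k}.
\]
Using $\|B\|\le1$ for larger $k$, we obtain $\|VB^k\|\le\lambda^k$ for all $0\le k<2m$.

Iterating $TE=B+V$ gives
\[
\sigma E=T^{2m}E=B^{2m}+\sum_{k=0}^{2m-1}T^{2m-1-k}VB^k,
\]
and hence $\|(\mathbf1-E)\sigma E\xi\|\le\sum_{k<2m}\|VB^k\xi\|$. As $m\to\infty$ we have $T\to\mathbf1$, $B\to E$ and $V\to0$ strongly. Each term of the sum thus tends to zero and is bounded by $\lambda^k$. By dominated convergence, $(\mathbf1-E)\sigma E=0$, which proves the claim.

So $E$ reduces both $\rho$ and $\sigma$. On its range they coincide, and $F(m)=\tr\sigma E$ equals $q_1$ by \eqref{eq:squeeze}. On the orthogonal complement the curve equals $\sum_{j\ge2}q_jr_j^m$ for large integers $m$, and the induction hypothesis applies.
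\end{proof}

\subsection{Complete monotonicity}\label{sec:CM}

Write $\mathcal L\mu(\alpha)=\int e^{-t\alpha}d\mu(t)$ for the Laplace transform of a measure or density on $[0,\infty)$. By Bernstein's theorem, \eqref{eq:CM} holds exactly when $e^{-\alpha D_\infty}Q_{\rho,\sigma}(\alpha)$ is the Laplace transform of a positive measure. For states, H\"older's inequality gives $Q_{\rho,\sigma}\le1$ on $(0,1)$, so this measure has mass at most one.

We first show that a suitable qubit curve comes from a \emph{signed} measure with an integrable tail. A classical tensor factor with the same tail then averages its negative part away. Let $\mathcal W$ be the Banach space of $C^1$ functions on $[0,\infty)$ with finite norm
\[
\|f\|_{\mathcal W}=\sup_{t\ge0}\,(1+t)^{5/4}\big(|f(t)|+|f'(t)|\big).
\]
Splitting the convolution integral at $t/2$ and using $(f*g)'=f(0)g+f'*g$ shows that $\|f*g\|_{\mathcal W}\le C\|f\|_{\mathcal W}\|g\|_{\mathcal W}$.

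\begin{lemma}\label{lem:bessel}
For sufficiently small $\beta>0$ there is a real $u\in\mathcal W$ such that
\begin{equation}\label{eq:bessel}
(1+\beta e^{-1/\alpha})^\alpha=e^{-\beta/(1+\beta)}(1+\beta)^\alpha\big(1+\mathcal Lu(\alpha)\big)\qquad\forall\alpha>0,
\end{equation}
with $u>0$ on $[0,1]$ and $\int_0^tu\ge\beta/5$ for all $t\ge1$.
\end{lemma}

\begin{proof}
In terms of Bessel functions, let
\[
f(t)=\frac{J_2(2\sqrt t)}t=\sum_{k\ge0}\frac{(-t)^k}{k!\,(k+2)!}.
\]
We use the standard bounds $J_\nu(z)=O(z^{-1/2})$ as $z\to+\infty$ and $|J_1|\le1/\sqrt2$ on $\RR$. Since $f'(t)=-t^{-3/2}J_3(2\sqrt t)$, we have $f\in\mathcal W$. The series shows that $f\ge\frac13$ on $[0,1]$, and termwise integration gives
\[
\int_0^tf=1-\frac{J_1(2\sqrt t)}{\sqrt t}\ge\frac14\quad(t\ge1),\qquad\mathcal Lf(\alpha)=\alpha e^{-1/\alpha}-\alpha+1 .
\]
For $l\ge1$, the function $f_l(t)=l^2f(lt)$ has norm at most $l^3\|f\|_{\mathcal W}$ and transform $\alpha e^{-l/\alpha}-\alpha+l$. For $\beta<1$, the series $g=\sum_{l\ge1}(-1)^{l+1}\beta^lf_l/l$ therefore converges in $\mathcal W$, and
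\[
\mathcal Lg(\alpha)=\alpha\log(1+\beta e^{-1/\alpha})-\alpha\log(1+\beta)+\frac\beta{1+\beta}.
\]
Thus $u=\sum_{l\ge1}g^{*l}/l!$ satisfies \eqref{eq:bessel}. The two inequalities follow from $\|u-\beta f\|_{\mathcal W}=O(\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
For commuting matrices, $e^{-\alpha D_\infty}Q_{\rho,\sigma}(\alpha)$ is a positive combination of functions $e^{-t\alpha}$ with $t\ge0$, so \eqref{eq:CM} holds. Conversely, in any dimension, \eqref{eq:CM} gives $Q_{\rho,\sigma}(\alpha)=\int r^\alpha d\mu(r)$ for $\alpha>0$, where $\mu$ is a positive measure on $(0,\infty)$ of mass at most one with $\int r\,d\mu=1$. Complete $\mu$ to a probability measure $q$ by an atom at $0$, and put $dp=r\,dq$. Then $(p,q)$ simulates $(\rho,\sigma)$ on $(0,\infty)$, as observed in \cite[Sec.~3.4]{GLW}. In finite dimensions, Theorem~\ref{thm:C}(i) now gives $[\rho,\sigma]=0$.

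For the example, fix $\beta$ and $u$ as in Lemma~\ref{lem:bessel}. For $R\ge1$ and $\delta>0$, put $W(t)=(R+t)^{-5/4}$, and let $\omega$ be the finite measure with mass $W(j\delta)$ at $j\delta$ for $j=0,1,2,\dots$. We claim that $R$ and $\delta$ can be chosen so that
\begin{equation}\label{eq:positive}
(\omega*u)(t)=\sum_{j\delta\le t}W(j\delta)\,u(t-j\delta)\ge0\qquad\forall t\ge0 .
\end{equation}
This is clear for $t\le1$. For $t\ge1$, we first show that
\begin{equation}\label{eq:slow}
\int_0^t\big(W(t-y)-W(t)\big)|u(y)|\,dy\le CR^{-1/4}W(t),
\end{equation}
with $C$ independent of $R$ and $t$. Where $y\le(R+t)/2$, the bracket is at most $CW(t)y/(R+t)$. As $|u(y)|\le C(1+y)^{-5/4}$, this range contributes at most $C(R+t)^{-1/4}W(t)$. In the remaining range $|u(y)|\le CW(t)$, and $\int_0^\infty W=4R^{-1/4}$. This proves \eqref{eq:slow}. We can therefore fix $R$ so that
\[
\int_0^tW(v)\,u(t-v)\,dv\ge\frac\beta{10}W(t)\qquad\forall t\ge1 .
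\]
Since $W,u\in\mathcal W$, this integrand, extended by zero outside $[0,t]$, has total variation at most $C_RW(t)$. Its Riemann sum $\delta\,(\omega*u)(t)$ thus differs from the integral by at most $\delta C_RW(t)$. Any $\delta<\beta/(10C_R)$ gives \eqref{eq:positive}.

Now let $\psi=(1,\sqrt{\beta/e})$ and
\[
\rho=|\psi\rangle\langle\psi|\otimes\diag\big(e^{-j\delta}W(j\delta)\big)_{j\ge0},\qquad
\sigma=\diag(1,e^{-1})\otimes\diag\big(W(j\delta)\big)_{j\ge0}.
\]
These trace-class operators do not commute, and the least $\lambda$ with $\rho\le\lambda\sigma$ is $1+\beta$. By \eqref{eq:bessel},
\[
(1+\beta)^{-\alpha}Q_{\rho,\sigma}(\alpha)=e^{-\beta/(1+\beta)}\,\mathcal L(\omega+\omega*u)(\alpha)\qquad(\alpha>0),
\]
and the measure on the right is positive. By \eqref{eq:scaling}, normalizing $\rho$ and $\sigma$ changes $e^{-\alpha D_\infty}Q_{\rho,\sigma}$ only by a constant factor. The normalized pair therefore satisfies \eqref{eq:CM}.
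\end{proof}

\begin{remark}
We do not know which classical dichotomies with infinitely many likelihood ratios simulate a non-commuting pair on the whole half-line. For instance, Theorem~\ref{thm:B} realizes $\sand=c\alpha$ on each compact interval, but it leaves open whether one non-commuting pair can do so for all $\alpha\ge\frac12$.
\end{remark}

\end{document}
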